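# The Exact Cost of Plugging Online Estimates into SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) uses an auxiliary parameter that is itself estimated online, an accurate auxiliary estimate can make the final estimate inefficient. We prove that this conflict binds every algorithm that has not had the opportunity to learn the coupling between the two problems, and we determine its size. For two stages, we find the exact minimax frontier between auxiliary and downstream variance, over all nonlinear, adaptive and randomized algorithms. In particular, no auxiliary estimate with mean-square error $O(1/t)$ permits downstream efficiency. For a chain of $k$ estimators, the optimal error that can be maintained at all stages and times is $\Theta(k\log k/\log\log k)/t$. Known couplings would allow $k/t$, while averaging at every stage gives an error exponential in $k$. Both optima are reached by deterministic historical weights, which can be implemented by SGD on nonlinear strongly convex objectives. Scale-invariant weights are optimal for two stages but lose a further factor $\log k$ in long chains.

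## 1 Introduction

Take two quadratic problems in $\mathbb R^d$, the second of which depends on the solution of the first:

$$\min_x \tfrac12\|x-m_1\|^2,\qquad \min_\theta \tfrac12\|\theta-m_2-Jm_1\|^2 .$$

The vectors $m_1,m_2$ and the coupling matrix $J$ are unknown. Each round supplies one gradient of each problem, with unit noise variance. The second gradient is evaluated with the current estimate of $m_1$ plugged in. If $J$ were known and orthogonal, the two minimizers could be estimated with per-coordinate mean-square errors (MSEs) $1/t$ and $2/t$.

The note [1] shows that Polyak–Ruppert (PR) averaging misses this pair. Plugging in the running mean gives $1/t$ and $3/t$. A noisier recursion restores $2/t$ downstream, but its own MSE is of order $t^{-\rho}$ with $\rho<1$. Does the conflict come from linear estimators and uniform averaging, or from online estimation itself?

We show that it comes from online estimation itself. In high dimension, an algorithm that keeps the first error at $1/t$ cannot guarantee a second error below $\frac{3+\sqrt5}{2t}\approx2.618/t$, and this constant is attained. It is the endpoint of a curve that we determine completely.

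The output of the second problem may be plugged into a third, and so on. Each stage must then be accurate and also useful to its successor. We determine, up to absolute constants, how the resulting loss grows with the number of stages.

## 2 Related work

The closest work is [1]. It derives the PR covariance under weighted historical gradient errors, computes both variances for the gain-$c/t$ recursion, and minimizes the downstream variance over normalized deterministic linear estimators. That minimization places no constraint on auxiliary accuracy and fixes the downstream method to be PR averaging [2].

Two-time-scale averaging [3] makes both averaged components efficient, but the estimate that is plugged in is the less accurate unaveraged iterate. Yu et al. [4] give upper bounds for SGD with nuisances and orthogonalize the gradient using an estimated operator. The lower bounds of [5] concern batch estimation with black-box nuisance estimates. Multi-level compositional methods [6, 7] use sampled Jacobians and focus on the convergence exponent.

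For long chains, Bercu, Del Moral and Doucet [8] found the variance factors $\binom{2l}{l}$ produced by repeated averaging in interacting Markov chain Monte Carlo. Gains proportional to depth are used in Q-learning [9], and polynomially weighted averages of SGD iterates appear in [10]. These works analyze particular algorithms.

Our proofs draw on several earlier ideas. Using high dimension to restrict arbitrary algorithms is classical in oracle complexity [11], and [12] uses it against adaptive averaging weights. Johannesson et al. [13] optimize time-invariant linear encoder–decoder pairs by convex optimization and spectral factorization; our two-stage construction is of this kind. Logarithmic integral constraints explain disturbance growth in vehicle strings [14]. Our construction for long chains combines a hierarchy of relays, as in Ling and Scarlett [15], with residual correction, as in the parareal method [16]. The converse in [15] also propagates an information bound across stages and time.

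### 2.1 Our contributions

1. **The exact two-stage frontier.** Theorem 1 gives the smallest downstream variance compatible with each auxiliary variance. Its lower bound allows arbitrary memory, computation and feedback between stages.
2. **The optimal dependence on depth.** Theorem 2 gives matching bounds of order $k\log k/\log\log k$. The best common power weights, which correspond to gain $c/t$, give $k^{3/2}$.
3. **The form of optimal methods.** Deterministic historical weights suffice in both theorems. In long chains they cannot be scale-invariant (Proposition 3). They transfer to nonlinear SGD without Hessian or Jacobian estimates (Proposition 4).

## 3 Main results

There are $k$ stages. Stage $j$ has objective $F_j(\theta;x)=\frac12\|\theta-m_j-J_jx\|^2$ on $\mathbb R^d$. The targets are $\theta_0^*=0$ and $\theta_j^*=m_j+J_j\theta_{j-1}^*$.

In round $t$, for $j=1,\dots,k$ in order, the algorithm obtains one noisy gradient of $F_j(\cdot\,;x_{j-1,t})$ and then publishes an estimate $x_{j,t}$. Wherever that gradient is evaluated, it is equivalent to the observation

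$$Y_{j,t}=m_j+J_jx_{j-1,t}+\xi_{j,t},\qquad x_{0,t}=0. \tag{3.1}$$

An *algorithm* is any measurable, possibly randomized, rule based on all observations made so far at all stages. It may know the dimension, the horizon and the noise variances. As in [1], accuracy is measured on the estimates that are actually plugged in:

$$b_{j,t}=x_{j,t}-\theta_j^*,\qquad e_j(t)=\|b_{j,t}\|_d^2,\qquad \|x\|_d^2:=\|x\|^2/d .$$

**Assumption 1 (Problem class $\mathcal P_d$).**

- (a) The noises $\xi_{j,t}\sim N(0,S_j\,\mathrm{Id})$ are independent, with $S_j>0$.
- (b) The unknown vectors $m_j$ are arbitrary. The unknown couplings satisfy $\|J_j\|_{\rm op}\le3$ and $\|J_j\cdots J_{i+1}\|_F^2\le d$ for $1\le i<j\le k$.

The class contains all chains of contractions. With known couplings, averaging $Y_{j,s}-J_jx_{j-1,s}$ to estimate each $m_j$ gives the efficient benchmark $\mathbb Ee_j(t)\le(S_1+\dots+S_j)/t$.

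An algorithm can learn the couplings to any precision by spending $d+1$ rounds publishing zero and huge multiples of the coordinate vectors. A lower bound must therefore exclude a cumulative error of order $d$. For a constant $C$, we use the condition

$$d\ge C\Big(\log T+\sup_{\mathcal P_d}\mathbb EN_T\Big),\qquad N_T=\sum_{j\le k}\sum_{t\le T}\min\{1,e_j(t)\}. \tag{3.2}$$

Every algorithm satisfies (3.2) up to a horizon proportional to $d$. An algorithm with dimension-free MSE $O(1/t)$ satisfies it up to a horizon exponential in $d$.

The upper bounds use *historical weights*: $x_{j,t}=\sum_{s\le t}(W_j)_{t,s}Y_{j,s}$, where $W_j$ is a deterministic lower-triangular matrix with row sums one. Write $(W)_t$ for row $t$. Substitution in (3.1) gives

$$b_{j,t}=\sum_{i\le j}J_j\cdots J_{i+1}\sum_s(W_j\cdots W_i)_{t,s}\,\xi_{i,s}.$$

Hence, in every dimension,

$$\mathbb Ee_j(t)\le v_j(t):=\sum_{i\le j}S_i\|(W_j\cdots W_i)_t\|^2, \tag{3.3}$$

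with equality for identity couplings.

Weights are *regular* if $\sum_{s\le t}|W_{t,s}-W_{t,s+1}|=O(1/t)$, where $W_{t,t+1}=0$. They are *scale-invariant* if $W_{t,s}=\int_{(s-1)/t}^{s/t}\phi(x)\,dx$ for a continuous kernel $\phi$ on $[0,1]$ of bounded variation and integral one. Scale-invariant weights are regular.

Throughout, $\int f$ abbreviates $\frac1{2\pi}\int_{\mathbb R}f(\omega)\,d\omega$. Put $p(\omega)=1/(\frac14+\omega^2)$, so that $\int p=1$.

**Theorem 1 (Exact two-stage frontier).** *Let $k=2$, $S_1=Q$ and $S_2=S$. For $A\ge Q$, define*

$$\Phi(A)=\min\Big\{\exp\!\int p\log(S+U)\ :\ U>0,\ \int U\le A,\ \int p\log U\ge\log Q\Big\}. \tag{3.4}$$

- *(a) If $V<\Phi(A)$, there are integers $C,L$, depending only on $A,V,Q,S$, with the following property. For $t_0\ge C$ and $T=Lt_0$, no algorithm satisfying (3.2) has*
$$\mathbb Ee_1(t)\le A/t,\qquad \mathbb Ee_2(t)\le V/t \tag{3.5}$$
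*for all $t_0<t\le T$ on every instance in $\mathcal P_d$.*
- *(b) If $V>\Phi(A)$, there are scale-invariant weights satisfying (3.5) for all sufficiently large $t$, uniformly over $d$ and $\mathcal P_d$.*
- *(c) The function $\Phi$ is continuous and strictly decreasing. It satisfies*
$$\boxed{\Phi(Q)=Q+\frac S2+\sqrt{\frac{S^2}4+SQ}} \tag{3.6}$$
*and*
$$\boxed{\lim_{A\to\infty}A\,\big[\Phi(A)-S-Q\big]=\frac S{\pi^2}\left(\int_0^Q\sqrt{\frac{Q-u}{u(S+u)}}\,du\right)^2.} \tag{3.7}$$

For $A>Q$, the minimizer in (3.4) is the positive root of the quadratic equation

$$\frac U{S+U}+\frac{\nu U}p=\lambda, \tag{3.8}$$

where the constants $\nu,\lambda>0$ make both constraints equalities.

Since $\Phi(A)>S+Q$ for every finite $A$, downstream efficiency requires giving up the $1/t$ auxiliary rate. A downstream excess variance $\delta$ requires an auxiliary variance of order $1/\delta$.

**Theorem 2 (Optimal dependence on depth).** *Let $S_1=\dots=S_k=1$ and $M_k=k\log k/\log\log k$. There are absolute constants $k_0,C_0$ for which the following hold.*

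- *(a) Let $k\ge k_0$, $t_0\ge k^2$ and $T=k^2t_0$. There is a constant $C$, depending only and polynomially on $k$, such that every algorithm satisfying (3.2) has an instance in $\mathcal P_d$ on which*
$$\mathbb P\Big(\max_{j\le k}\ \max_{t_0\le t\le T}t\,e_j(t)>\frac{M_k}{200}\Big)\ge1-\frac1{2k}.$$
- *(b) For every $k\ge3$, there are regular weights and a time $t_1$ such that $v_j(t)\le C_0M_k/t$ for all $j\le k$ and $t\ge t_1$. For every $d$, every $T\ge t_1$ and every instance in $\mathcal P_d$, these weights satisfy*
$$\mathbb P\Big(\max_{j\le k}\ \max_{t_1\le t\le T}t\,e_j(t)\le2C_0M_k\Big)\ge1-kT\exp\Big(-\frac d{8\cdot9^k}\Big).$$

Theorem 2 concerns estimates that stay accurate throughout a time window. We make no corresponding claim for general algorithms that are accurate only in expectation. The constant $C_0$ is large, and we have not optimized it.

For historical weights, $v_j(t)$ does not depend on $d$, and $e_j(t)\le v_j(t)+o_{\mathbb P}(1)$ uniformly over $\mathcal P_d$ as $d\to\infty$. Both lower bounds therefore apply to $v_j$ with no dimension condition. In particular, they cover the scalar linear estimators of [1].

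### 3.1 Examples

Both examples use the power kernel $\phi_c(x)=cx^{c-1}$ with $c\ge1$. This is the limiting weight profile of the gain-$c/t$ recursion. The calculations are in Appendix A.4.

**Example 1: An efficient auxiliary estimate.** Use the running mean at stage one and $\phi_c$ at stage two. Then

$$t\,v_2(t)\to\frac{Sc^2+2Qc}{2c-1}. \tag{3.9}$$

Uniform averaging, $c=1$, gives the value $S+2Q$ found in [1]. The choice $c=\frac12+\sqrt{\frac14+Q/S}$ gives $\Phi(Q)$, so it is optimal among all algorithms. The inefficiency $\Phi(Q)/(S+Q)$ is at most $4/3$, with equality at $Q=2S$.

**Example 2: A common gain in a long chain.** With $S_j=1$ and $\phi_c$ at every stage,

$$t\,v_k(t)\to\sum_{i=1}^k\binom{2i-2}{i-1}\frac{c^{2i}}{(2c-1)^{2i-1}}. \tag{3.10}$$

At $c=1$, this recovers the factors of [8] and is $\Theta(4^k/\sqrt k)$. Its minimum over $c\ge1$ is $\Theta(k^{3/2})$.

## 4 Scale-invariant lower bound and attainability by SGD

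The weights in Theorem 2(b) follow a recursive schedule of corrections. The next result shows that choosing a better fixed kernel for each stage cannot replace such a schedule.

**Proposition 3 (Lower bound for scale-invariant weights).** *Let $S_j=1$ and let $k$ be sufficiently large. Any scale-invariant weights, with possibly different kernels at different stages, satisfy*

$$\max_{j\le k}\lim_{t\to\infty}t\,v_j(t)\ge\frac{k\log^2k}{100\log\log k}.$$

| Method | Error of the worst stage, multiplied by $t$ |
|---|---|
| Uniform averaging | $\Theta(4^k/\sqrt k)$ |
| Best common power kernel | $\Theta(k^{3/2})$ |
| Any scale-invariant weights | $\Omega(k\log^2k/\log\log k)$ |
| Optimal algorithm (Theorem 2) | $\Theta(k\log k/\log\log k)$ |
| Known couplings | $k$ |

The upper bounds do not need quadratic objectives or Gaussian noise.

**Proposition 4 (Attainment by nonlinear SGD).** *Suppose each $g_j(\theta,x)=\nabla_\theta F_j(\theta;x)$ is Lipschitz and has a Lipschitz derivative. Suppose $F_j(\cdot\,;\theta_{j-1}^*)$ is strongly convex, with minimizer $\theta_j^*$. Let the $\xi_{j,t}$ be independent and centered, with finite covariance depending only on $j$. For regular weights and deterministic initial points, run*

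$$\theta_{j,t+1}=\theta_{j,t}-\eta_t\big[g_j(\theta_{j,t},x_{j-1,t})+\xi_{j,t}\big],\qquad x_{j,t}=\sum_{s\le t}(W_j)_{t,s}\theta_{j,s},$$

*where $\eta_t=Dt^{-\alpha}$, $D>0$ and $1/2<\alpha<1$. Put $H_j=\partial_\theta g_j$ and $J_j=-H_j^{-1}\partial_xg_j$, both evaluated at $(\theta_j^*,\theta_{j-1}^*)$. Then*

$$x_{j,t}-\theta_j^*=-\sum_{i\le j}J_j\cdots J_{i+1}H_i^{-1}\sum_s(W_j\cdots W_i)_{t,s}\,\xi_{i,s}+o_{L^1}(t^{-1/2}). \tag{4.1}$$

Whenever $\mathbb E\|J_j\cdots J_{i+1}H_i^{-1}\xi_{i,1}\|_d^2\le S_i$ for $i\le j$, the leading term has normalized MSE at most $v_j(t)$. Thus the variances in Theorems 1(b) and 2(b) are attained as asymptotic variances of weighted SGD.

## A Proofs

### A.1 Preliminaries

**Standard inequalities.** Hardy's inequality states that $\sum_n(n^{-1}\sum_{i\le n}a_i)^2\le4\sum_ia_i^2$.

For a standard Gaussian vector $Z$, a fixed vector $v$ and a matrix $G\succeq0$, [17] and [18, Lemma 1] give

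$$\begin{aligned}\mathbb P\big((Z+v)^\top G(Z+v)<\operatorname{tr}G-2\|G\|_F\sqrt x\big)&\le e^{-x},\\ \mathbb P\big(Z^\top GZ>\operatorname{tr}G+2\|G\|_F\sqrt x+2\|G\|_{\rm op}x\big)&\le e^{-x}.\end{aligned} \tag{A.1}$$

A $d\times d$ standard Gaussian matrix has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$.

**Hardy spaces** [19]. The transform $\hat\phi(z)=\int_0^1\phi(x)x^{z-1/2}dx$ maps $L^2(0,1)$ onto the space $H^2$ of the right half-plane, and $\int|\hat\phi(i\omega)|^2=\|\phi\|_2^2$. If $F$ belongs to $H^2$, or is bounded and analytic in that half-plane, then

$$\int p\log|F(i\omega)|\ge\log|F(1/2)|. \tag{A.2}$$

If $\gamma>0$ is even and integrable with $\int p\log\gamma=0$, the outer function with squared modulus $\gamma$ gives a real $\phi\in L^2(0,1)$ with $|\hat\phi(i\omega)|^2=\gamma$ and $\hat\phi(1/2)=1$. Finally, $\int p\log(a^2+\omega^2)=2\log(a+\frac12)$ for $a>0$. In particular, $\int p\log p=0$.

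**Variance of scale-invariant weights.** Put $(\phi\star\psi)(x)=\int_x^1\phi(y)\psi(x/y)\,dy/y$. Its transform is $\hat\phi\hat\psi$. By Riemann sums,

$$t(W_j\cdots W_i)_{t,\lceil xt\rceil}\to(\phi_j\star\dots\star\phi_i)(x),\qquad 0<x<1.$$

The left side is bounded by a constant times $(1+\log(1/x))^{j-i}$. Dominated convergence gives

$$t\,v_j(t)\to\int U_j,\qquad U_j=|\hat\phi_j(i\omega)|^2(U_{j-1}+S_j),\qquad U_0=0. \tag{A.3}$$

**A constraint on arbitrary algorithms.** For $\sigma>0$, with $b_{0,s}=0$, define the random quantity

$$R_j^\sigma(t)=\min\Big\{\Big\|\sum_{s\le t}w_sb_{j,s}\Big\|_d^2+\sigma\|w\|^2\ :\ \sum_{s\le t}w_s=1\Big\}.$$

Both lower bounds rest on the following lemma.

**Lemma 5.** *Let $0<\epsilon\le1/2$, $\Lambda>0$ and $T\ge2$. There is $C$, polynomial in $k/\epsilon$, such that every algorithm satisfying (3.2) has an instance in $\mathcal P_d$ on which, with probability at least $1-\epsilon$,*

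$$\min\{e_j(t),R_j^\epsilon(t)\}\ge(1-\epsilon)\min\{\Lambda,R_{j-1}^{S_j}(t)\}\qquad(j\le k,\ t\le T). \tag{A.4}$$

*Proof.* **Prior.** Put $\beta=1-\epsilon/4$. Independently draw the entries of each $J_j$ from $N(0,\beta/d)$, and draw $m_j$ from $N(0,\kappa_j\mathrm{Id})$. Choose $\kappa_1,\dots,\kappa_k\ge8\Lambda/\epsilon$ successively so large that, with probability at least $1-\epsilon/4$,

$$\|\theta_{j-1}^*\|_d^2\le\epsilon\kappa_j/8\qquad(j\le k). \tag{A.5}$$

For a fixed matrix $X$, the variable $\|J_jX\|_F^2$ has mean $\beta\|X\|_F^2$ and variance at most $2\|X\|_F^4/d$. Apply Chebyshev's inequality to each product of couplings. Together with the operator norm bound, this shows that the instance lies outside $\mathcal P_d$ with probability at most $k^2(32/(\epsilon^2d)+e^{-d/2})$.

**Posterior.** Fix $j,t$. Condition on the algorithm's random seed, on all observations up to $Y_{j,t}$, and on the parameters of stages before $j$.

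The published estimates are functions of the seed and earlier observations. The likelihood therefore factors over stages and coordinates, exactly as in a regression with fixed design. Consequently $\theta_j^*$ is conditionally Gaussian with covariance $\rho\,\mathrm{Id}$, where $\rho$ is the least linear prediction error in that regression:

$$\rho=\min_{w\in\mathbb R^t}\Big\{\kappa_j\delta^2+\beta\Big\|\sum_sw_sb_{j-1,s}-\delta\theta_{j-1}^*\Big\|_d^2+S_j\|w\|^2\Big\},\qquad\delta=1-\sum_sw_s .$$

Write $R=R_{j-1}^{S_j}(t)$ and use $\|y-z\|^2\ge\beta\|y\|^2-4\|z\|^2/\epsilon$. On the event (A.5),

$$\rho\ge\min_\delta\Big\{\frac{\kappa_j\delta^2}2+\beta^2(1-\delta)^2R\Big\}=\Big(\frac2{\kappa_j}+\frac1{\beta^2R}\Big)^{-1}\ge\beta^3\min\{\Lambda,R\}. \tag{A.6}$$

**All combinations of past estimates.** Let $u\le t$ minimize $\sum_{s\le t}\min\{1,\|x_{j,s}-x_{j,u}\|_d^2/\epsilon\}$. Averaging over $u$ shows that this minimum is at most $4N_T/\epsilon$. Set

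$$a_s=\frac{x_{j,s}-x_{j,u}}{\sqrt{\epsilon d}},\qquad G=\Big(\mathrm{Id}+\sum_{s\le t}a_sa_s^\top\Big)^{-1}.$$

Both $u$ and $G$ are fixed by the conditioning. Moreover,

$$\operatorname{tr}(\mathrm{Id}-G)=\sum_sa_s^\top Ga_s\le\sum_s\frac{\|a_s\|^2}{1+\|a_s\|^2}\le\frac{4N_T}\epsilon .$$

If $\sum_sw_s=1$, then $\sum_sw_sb_{j,s}=b_{j,u}+\sqrt{\epsilon d}\sum_sw_sa_s$. Dropping the constraint on $w$ leaves a ridge regression, which gives $R_j^\epsilon(t)\ge b_{j,u}^\top Gb_{j,u}/d$.

Apply (A.1) to this quadratic form and to $\|b_{j,t}\|^2$. Outside an event of probability $2e^{-\epsilon^2d/256}$,

$$\min\{e_j(t),R_j^\epsilon(t)\}\ge\rho\Big(1-\frac{4N_T}{\epsilon d}-\frac\epsilon8\Big).$$

If $N_T\le\epsilon^2d/32$, the right side is at least $\beta\rho$. Then (A.6) and $\beta^4\ge1-\epsilon$ give (A.4).

By Markov's inequality and (3.2), the probability that the instance lies in $\mathcal P_d$ and $N_T>\epsilon^2d/32$ is at most $32/(C\epsilon^2)$. The total failure probability is thus at most

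$$\frac\epsilon4+k^2\Big(\frac{32}{\epsilon^2d}+e^{-d/2}\Big)+2kTe^{-\epsilon^2d/256}+\frac{32}{C\epsilon^2}.$$

Since $d\ge C\log T$, this is at most $\epsilon$ for a suitable polynomial $C$. Averaging over the prior gives the required instance. $\square$

**Geometry of the errors.** Fix a stage $j$ and a realization. In the Hilbert space $(\mathbb R^d,\|\cdot\|_d)\oplus\mathbb R^T$, put $\tilde b_s=b_{j,s}\oplus\sqrt\epsilon f_s$, where $f_s$ is the $s$th coordinate vector.

Let $z_t$ be the least-norm point of the affine hull of $\tilde b_1,\dots,\tilde b_t$. Then $\|z_t\|^2=R_j^\epsilon(t)>0$. Define $\mathcal I_j(t)=1/R_j^\epsilon(t)$ and $g_t=\mathcal I_j(t)z_t$. The first-order condition for $z_t$ gives

$$\langle\tilde b_s,g_t\rangle=1,\qquad\langle g_s,g_t\rangle=\mathcal I_j(s)\qquad(s\le t). \tag{A.7}$$

### A.2 Proof of Theorem 1

*Proof.* We solve the variational problem, construct the weights, and then prove the lower bound.

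**The variational problem: part (c).** Let $U$ be feasible. Jensen's inequality for $v\mapsto\log(S+e^v)$ gives $\Phi\ge S+Q$. With $x=U/(Qp)$, we also have

$$\frac1Q\int U-1\ge\int p\,(x-1-\log x)\ge0. \tag{A.8}$$

Thus only $U=Qp$ is feasible at $A=Q$. Since $S+Qp=Sp\,(\frac14+\frac QS+\omega^2)$, we obtain $\Phi(Q)=S(\frac12+\sqrt{\frac14+Q/S})^2$. This is (3.6).

The solution of (3.8) is continuous in $(\nu,\lambda)$ and strictly increasing in $\lambda$. It lies between $\lambda p/(\nu+4/S)$ and $\lambda p/\nu$. For each $\nu>0$, there is therefore a unique $\lambda_\nu$, continuous in $\nu$, for which the solution $U_\nu$ satisfies $\int p\log U_\nu=\log Q$. Put

$$A_\nu=\int U_\nu,\qquad V_\nu=\exp\int p\log(S+U_\nu).$$

The convex function $v\mapsto p\log(S+e^v)+\nu e^v-\lambda_\nu pv$ is stationary at $v=\log U_\nu$. Integration gives

$$\log\Phi(A)+\nu A\ge\log V_\nu+\nu A_\nu\quad(A\ge Q),\qquad \Phi(A_\nu)=V_\nu. \tag{A.9}$$

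As $\nu\to\infty$, taking $A=Q$ in (A.9) shows that $A_\nu\to Q$. By (A.8), $U_\nu\to Qp$ in $p$-measure. Fatou's lemma and $V_\nu\le\Phi(Q)$ then give $V_\nu\to\Phi(Q)$.

Now let $\nu\downarrow0$ and put $\lambda_0=Q/(S+Q)$. We have $\lambda_\nu>\lambda_0$, since otherwise $U_\nu<Q$ everywhere. For fixed $\lambda\in(\lambda_0,1)$, the solution of (3.8) increases to $S\lambda/(1-\lambda)>Q$, so eventually $\lambda_\nu<\lambda$. Hence $\lambda_\nu\to\lambda_0$, $U_\nu\to Q$ boundedly, and $V_\nu\to S+Q$.

Integrating the lengths of the level sets of $U_\nu$ yields

$$\sqrt\nu A_\nu=\frac1\pi\int_0^\infty\Big(\frac{\lambda_\nu}u-\frac1{S+u}-\frac\nu4\Big)_+^{1/2}du\ \longrightarrow\ a_0:=\frac1\pi\int_0^Q\sqrt{\frac{S(Q-u)}{(S+Q)u(S+u)}}\,du .$$

By continuity, every $A>Q$ equals some $A_\nu$. By (A.9), $\log\Phi$ is convex and strictly decreasing. Its supporting slope satisfies $-\nu\sim-a_0^2/A^2$ as $A\to\infty$. Integrating the slope from $A$ to infinity proves (3.7).

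**Attainment: part (b).** Define

$$\gamma_1^*=\frac{U_\nu}Q,\qquad\gamma_2^*=\frac{V_\nu p}{S+U_\nu},\qquad\gamma_3^*=\gamma_1^*\gamma_2^* .$$

Each satisfies $\int p\log\gamma_i^*=0$. Choose real $\phi_1,\phi_2\in L^2(0,1)$ with integral one and $|\hat\phi_i|^2=\gamma_i^*$ on the imaginary axis. The integrals in (A.3) then equal $A_\nu$ and $V_\nu$.

Since $\gamma_1^*$ is bounded, replacing $\phi_2$ by an $L^2$-close $C^1$ kernel of integral one changes these integrals arbitrarily little. The new $\hat\phi_2$ is bounded, so we can next do the same for $\phi_1$.

For $A>Q$, choose $\nu$ with $A_\nu<A$ and $V_\nu<V$, and apply (A.3). For $A=Q$, use Example 1.

**Lower bound: part (a).** By part (c), we can fix $\nu$ with $A_\nu\ge A$ and $V_\nu>V$. Put $\Gamma=1+\nu A_\nu$, $\ell=\log L\ge1$ and $\mathcal T=\{t_0+1,\dots,T\}$. Define

$$\mathcal L=\frac1\ell\sum_{t\in\mathcal T}\Big(\nu e_1(t)+\frac{e_2(t)}{V_\nu}\Big).$$

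The guarantee (3.5) would imply $\mathbb E\mathcal L\le\nu A+V/V_\nu<\Gamma$.

Apply Lemma 5 with $\epsilon<S/2$ and $\Lambda=Q+2\Gamma V_\nu\ell$. We will show that (A.4) implies $\mathcal L\ge\Gamma-o(1)$, where $o(1)$ is deterministic and tends to zero with $\epsilon+1/\ell+1/t_0$. Then $\mathbb E\mathcal L\ge(1-\epsilon)(\Gamma-o(1))$, which is a contradiction for small $\epsilon$ and large $L$ and $C$.

We may assume $\mathcal L\le\Gamma$. The truncation by $\Lambda$ in (A.4) is then inactive for $j=1$, and for $j=2$ with $t\in\mathcal T$.

*Step 1: extract weight matrices from the realization.* Put $Q'=(1-\epsilon)Q$. Since $R_0^Q(t)=Q/t$, (A.4) gives $\mathcal I_1(t)\le t/Q'$.

By (A.7) at stage one, the assignment $g_t\mapsto\mathbf 1_{[0,\mathcal I_1(t)]}$ extends to an isometry from the span of the $g_t$ into $L^2(0,\infty)$. Let $\Pi$ be orthogonal projection onto that span, followed by this isometry. The step function $\Pi\tilde b_u$ has integral one over $[0,\mathcal I_1(t)]$ for every $t\ge u$. It therefore vanishes beyond $\mathcal I_1(u)$. Define

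$$(\Psi y)_s=\int_{(s-1)/Q'}^{s/Q'}(\Pi y)(x)\,dx,\qquad\text{so that}\quad\|\Psi y\|^2\le\|y\|^2/Q' .$$

Let $W_1$ have rows $\Psi\tilde b_t$. Let row $t$ of $W_2$ be the minimizer defining $R_1^S(t)$, and put $W_3=W_2W_1$. All three matrices are lower triangular with row sums one.

The two components of $\tilde b_t$ give a decomposition $W_1=W_1'+W_1''$. Also $(W_3)_t=\Psi\sum_u(W_2)_{t,u}\tilde b_u$. Hence, for $t\in\mathcal T$,

$$\begin{gathered}Q'\|(W_1')_t\|^2\le e_1(t),\qquad\|W_1''\|_{\rm op}^2\le\epsilon/Q',\\ (S-\epsilon)\|(W_2)_t\|^2+Q'\|(W_3)_t\|^2\le R_1^S(t)\le\frac{e_2(t)}{1-\epsilon}.\end{gathered} \tag{A.10}$$

From now on, restrict these matrices to $\mathcal T\times\mathcal T$. Triangularity preserves $W_3=W_2W_1$. The row sums of each $W_i$ become $1-\Delta_{i,t}$. Cauchy–Schwarz, (A.10) and $\mathcal L\le\Gamma$ give $\sum_{t\in\mathcal T}\Delta_{i,t}^2=O(t_0\ell)$.

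*Step 2: derive logarithmic integral constraints.* For $s\in\mathcal T$, put

$$\psi_z(s)=\int_{s-1}^sx^{z-1/2}dx,\qquad \widehat W_i(z)=\frac1\ell\,\psi_{-z}^\top W_i\psi_z .$$

If $s\le t$ lie in $\mathcal T$, $x\le s$ and $y\ge t-1$, then $x/y\le e^{1/t_0}$. Thus $e^{-z/t_0}\widehat W_i(z)$ is bounded and analytic in the right half-plane.

We have $\psi_{1/2}=\mathbf 1$, $\sum_t\psi_{-1/2}(t)=\ell$ and $\|\psi_{-1/2}\|^2\le2/t_0$. Therefore $\widehat W_i(1/2)=1+O(\ell^{-1/2})$. By (A.2), $\int p\log|\widehat W_i(i\omega)|^2\ge-o(1)$.

Define the following functions of $\omega$:

$$\gamma_1=\frac{\|W_1\psi_{i\omega}\|^2}\ell,\quad\gamma_1'=\frac{\|W_1'\psi_{i\omega}\|^2}\ell,\quad\gamma_2=\frac{\|W_2^\top\psi_{-i\omega}\|^2}\ell,\quad\gamma_3=|\widehat W_3(i\omega)|^2 .$$

Since $\|\psi_{i\omega}\|^2\le\ell$, Cauchy–Schwarz gives $\gamma_i\ge|\widehat W_i(i\omega)|^2$, $\gamma_3\le\gamma_1\gamma_2$ and $\gamma_3\le\|W_3\psi_{i\omega}\|^2/\ell$. With $\chi_i=\log(\gamma_i/\gamma_i^*)$, it follows that

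$$\chi_3\le\chi_1+\chi_2,\qquad\int p\chi_i\ge-o(1)\quad(i=1,2,3). \tag{A.11}$$

Each $p\chi_i$ is integrable, because $\gamma_i$ is bounded above.

Plancherel's theorem in the variable $\log x$ gives $\int\|X\psi_{i\omega}\|^2=\|X\|_F^2$ for any matrix $X$. Hence (A.10) yields

$$(1+O(\epsilon))\mathcal L\ge\int\Big(a_1\frac{\gamma_1'}{\gamma_1^*}+a_2\frac{\gamma_2}{\gamma_2^*}+a_3\frac{\gamma_3}{\gamma_3^*}\Big), \tag{A.12}$$

where

$$a_1=\nu U_\nu,\qquad a_2=\frac{Sp}{S+U_\nu},\qquad a_3=\frac{U_\nu p}{S+U_\nu}.$$

*Step 3: compare with the optimizer.* For $i=2,3$, use $\gamma_i/\gamma_i^*\ge1+\chi_i$.

For $i=1$, (A.10) gives $\gamma_1^{1/4}\le(\gamma_1')^{1/4}+(\epsilon/Q')^{1/4}$. Together with $\log x\le4(x^{1/4}-1)\le x-1$, this gives

$$\frac{\gamma_1'}{\gamma_1^*}\ge1+\chi_1-4\Big(\frac\epsilon{Q'\gamma_1^*}\Big)^{1/4}.$$

The last term contributes $O(\epsilon^{1/4})$ to (A.12), since $a_1(\gamma_1^*)^{-1/4}=O(p^{3/4})$ is integrable. Also $\int(a_1+a_2+a_3)=\Gamma$.

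It remains to bound $\int\sum_ia_i\chi_i$. By (3.8), $a_1+a_3=\lambda_\nu p$, and by definition $a_2+a_3=p$. Subtracting the nonnegative function $\min\{a_1,a_2\}(\chi_1+\chi_2-\chi_3)$ gives

$$\sum_ia_i\chi_i\ge(\lambda_\nu-1)_+\,p\chi_1+(1-\lambda_\nu)_+\,p\chi_2+\min\{1,\lambda_\nu\}\,p\chi_3 .$$

By (A.11), the integral of the right side is at least $-o(1)$. Thus $\mathcal L\ge\Gamma-o(1)$. $\square$

### A.3 Proof of Theorem 2

*Proof of (a).* Apply Lemma 5 with $\epsilon=1/(2k)$ and $\Lambda=2$. Put $M=M_k/200$, so that $4\le M\le k^2/8$ for large $k$. Suppose that (A.4) holds and that $e_j(t)\le M/t$ for all $j$ and all $t\in[t_0,T]$. We derive a contradiction.

On this window, $R_{j-1}^1(t)\le e_{j-1}(t)+1\le2$, so the truncation is inactive. Put

$$\bar{\mathcal I}_j(t)=\frac1{\min\{e_j(t),R_j^\epsilon(t)\}}\ge\mathcal I_j(t).$$

Weights summing to one have $\|w\|^2\ge1/t$, so $R_j^1(t)\ge R_j^\epsilon(t)+(1-\epsilon)/t$. Also $R_0^1(t)=1/t$. Induction using (A.4) gives

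$$(1-\epsilon)^j\bar{\mathcal I}_j(t)\le t/j. \tag{A.13}$$

**Each stage delays information.** Fix $j\ge1$ and $t\in[2t_0,T]$, and write $\mathcal I=\mathcal I_j$. Let $w$ attain $R_j^1(t)$, and put $y=\sum_sw_s\tilde b_s$. Then

$$R_j^1(t)=\frac1{\mathcal I(t)}+\Delta,\qquad\Delta=\|y-z_t\|^2+(1-\epsilon)\|w\|^2 .$$

For an integer $n\in(t/M,t/2]$, put $g=g_t-g_{t-n}$ and $h_n=\sum_{s>t-n}|w_s|$. By (A.7), $g$ is orthogonal to $\tilde b_s$ for $s\le t-n$, and

$$\|g\|^2=\mathcal I(t)-\mathcal I(t-n),\qquad\langle z_t,g\rangle=\|g\|^2/\mathcal I(t).$$

Write $z_t=(z_t-y)+y$ and use $e_j(s)\le2M/t$ for $s>t-n$. This gives

$$\frac{\|g\|}{\mathcal I(t)}\le\|y-z_t\|+\sqrt\epsilon\,\|w\|+\sqrt{2M/t}\;h_n .$$

Squaring gives $\|g\|^2/\mathcal I(t)^2\le3\Delta+6Mh_n^2/t$.

Multiply by $t/(Mn^2)$ and sum over $n$. These multipliers sum to at most $2$. By Hardy's inequality, the quantity

$$X=\sum_n\frac t{Mn^2}\big[\mathcal I(t)-\mathcal I(t-n)\big]\in[0,2\mathcal I(t)]$$

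satisfies $X/\mathcal I(t)^2\le6\Delta+24\|w\|^2\le54\Delta$. Therefore

$$\frac1{R_j^1(t)}\le\frac{\mathcal I(t)}{1+X/(54\mathcal I(t))}\le\mathcal I(t)-\frac X{56}=\Big(1-\sum_n\pi_n\Big)\mathcal I(t)+\sum_n\pi_n\mathcal I(t-n), \tag{A.14}$$

where $\pi_n=t/(56Mn^2)$. The right side is a convex combination of values of $\mathcal I$, with mean lag

$$\sum_nn\pi_n\ge\delta t,\qquad\delta=\frac{\log(M/4)}{56M}.$$

**Accumulating the delays.** Let $j_0=\lceil k/2\rceil$. We claim that, for $j_0\le j\le k$ and $t\in[t_0,T]$,

$$(1-\epsilon)^j\bar{\mathcal I}_j(t)\le\frac{2t}k(1-\delta)^{j-j_0}+2t_0 .$$

For $j=j_0$, and for $t\le2t_0$, this follows from (A.13). Otherwise it follows by induction from (A.4) and (A.14), because the bound is affine in $t$.

Take $j=k$ and $t=T$. We have $(1-\epsilon)^k\ge1/2$, $\bar{\mathcal I}_k(T)\ge T/M$ and $2t_0\le T/(4M)$. Hence

$$M\ge\frac k8\exp\Big(\frac{\lfloor k/2\rfloor\log(M/4)}{56M}\Big)=k(\log k)^{200/112+o(1)} .$$

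For large $k$, this contradicts $M\le k\log k$. $\square$

*Proof of (b).* By (3.3), it suffices to construct and analyze the weights on the scalar instance $m_j=0$, $J_j=1$. There $Y_{j,t}=x_{j-1,t}+\xi_{j,t}$ and $v_j(t)=\mathbb Ex_{j,t}^2$. In this proof, "time" means $\log t$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. A parameter $P$ is chosen below.

**Sending a value downstream.** Suppose a stage holds a base estimate $\bar x$ during $[a,a+h)$, where $h\le1$ and $a$ is large. Let $y$ be known to this stage at time $a$. Put $r=\lceil he^a/4\rceil$ and $\kappa^2=2Pe^{-a}/\sigma^2$.

To *send $y$ at scale $\sigma$*, the stage publishes $\bar x+\kappa y$ for $r$ rounds of the interval and $\bar x-\kappa y$ for $r$ further rounds. The next stage subtracts the two sums of its observations and divides by $2r\kappa$. It receives $y$ plus a centered error of norm at most $\sigma/\sqrt{Ph}$. Different transmissions have independent errors.

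Call the transmission *admissible* if $\|y\|_2\le\sigma$. In that case, $\|\kappa y\|_2^2\le2eP/t$ throughout the interval.

**A recursive summation protocol.** Put $\zeta=2^{-8}$ and $h_l=2^{20}4^l/P$. Suppose $4^l$ consecutive stages hold inputs $u_1,\dots,u_{4^l}$, and write $s_i=u_1+\dots+u_i$.

For every scale $\sigma$, we construct a level-$l$ protocol with time offsets $0=\tau_1\le\dots\le\tau_{4^l}\le8lh_l$, independent of $\sigma$, and the following properties.

1. Stage $i$ needs its input at time $\tau_i$. It sends one value at a time, and only during $[\tau_i,\tau_i+6h_l)$. The last stage sends nothing.
2. By time $\tau_i+6h_l$, stage $i$ has an output $\hat s_i$ equal to $u_i$ plus a fixed linear combination of the values it received.
3. For any inputs, $\|\hat s_i-s_i\|_2\le\zeta\sigma$.
4. If $\max_i\|s_i\|_2\le\sigma$, every transmission is admissible.

At level zero, set $\hat s_1=u_1$. Given level $l$, put $h=h_{l+1}=4h_l$.

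Define a *sweep at scale $\sigma$* on $4^{l+1}$ stages as follows. Divide them into four blocks, and run the level-$l$ protocol at scale $2\sigma$ on each block in turn. Between blocks, the last stage sends its output at scale $2\sigma$ for duration $h$. The first stage of the next block adds the received value to its input.

Consecutive blocks start $8lh_l+2.5h$ apart. The resulting offsets are at most $8lh+7.5h\le8(l+1)h$, and stage $i$ finishes by time $\tau_i+2.5h$.

Each block adds an error of norm at most $2\zeta\sigma$. Each link between blocks adds at most

$$\frac{2\sigma}{\sqrt{Ph}}=2^{-(l+1)}\,\frac{\zeta\sigma}2. \tag{A.15}$$

A sweep therefore computes every $s_i$ with error at most $9\zeta\sigma$. If $\max_i\|s_i\|_2\le\sigma$, all partial sums of the modified block inputs, and all outputs, have norm at most $2\sigma$. The transmissions of the sweep are then admissible.

The level-$(l+1)$ protocol has three phases.

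- Run a sweep at scale $\sigma$, with outputs $s_i'$.
- Every stage except the last sends $s_i'$ at scale $2\sigma$ during $[\tau_i+2.5h,\tau_i+3.5h)$. Stage $i$ receives $s_{i-1}'+\varepsilon_i$, where $s_0'=\varepsilon_1=0$. It forms the residual $u_i'=u_i+(s_{i-1}'+\varepsilon_i)-s_i'$.
- Run a sweep on the residuals at scale $10\zeta\sigma$, with all offsets increased by $3.5h$. Add its outputs to the $s_i'$.

The partial sums of the residuals are $s_i-s_i'+\sum_{i'\le i}\varepsilon_{i'}$. By independence and (A.15), the last sum has norm at most $\zeta\sigma/2$. These partial sums thus have norm at most $10\zeta\sigma$, so the second sweep is admissible.

The final error is at most $\zeta\sigma/2+90\zeta^2\sigma\le\zeta\sigma$, and stage $i$ finishes by $\tau_i+6h$. Property 2 holds because $u_i'$ is a combination of received values only. This completes the induction.

**The estimator.** Choose $K=4^n$ with $k\le K<4k$. We construct $K$ stages and keep the first $k$. Since $n\le2\log k$ and $M_k\ge k$, taking $P$ to be a large absolute multiple of $M_k$ ensures

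$$6h_n\le\tfrac12,\qquad8nh_n\le\tfrac12\log\log k .$$

Use the level-$n$ offsets, with $\tau_0=0$. Cycles are indexed by the integers $q\ge q_0$, where $q_0$ is large. Before its first cycle, each stage publishes its running mean, whose last value becomes its first base estimate.

In cycle $q$, stage $j$ holds a base estimate $\bar x_j^q$ during $[q+\tau_j,q+1+\tau_j)$. It publishes this value whenever it is not sending. Set $\bar x_0^q=0$.

Stage $j$ first averages its observations over $[q+\tau_{j-1},q+\frac12+\tau_{j-1})$, during which its predecessor sends nothing. It obtains $\bar x_{j-1}^q+\bar\xi_j$, where the $\bar\xi_j$ are independent with variance at most $2e^{-q}$.

Starting at time $q+\frac12$, run the level-$n$ protocol with

$$u_j=(\bar x_{j-1}^q+\bar\xi_j)-\bar x_j^q,\qquad\sigma=5\sqrt{Ke^{-q}},$$

and set $\bar x_j^{q+1}=\bar x_j^q+\hat s_j$. This value is available by time $q+1+\tau_j$.

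Here $s_j=\sum_{i\le j}\bar\xi_i-\bar x_j^q$. Property 3 gives

$$\|\bar x_j^{q+1}\|_2\le(\sqrt2+5\zeta)\sqrt{Ke^{-q}}\le2.5\sqrt{Ke^{-(q+1)}} .$$

From the second cycle on, $\|s_j\|_2\le(\sqrt2+2.5)\sqrt{Ke^{-q}}\le\sigma$, so every transmission is admissible. During cycle $q$, we have $t\le e^{q+1}\sqrt{\log k}$. Consequently

$$t\,v_j(t)\le12.5\,eK\sqrt{\log k}+4eP\le C_0M_k .$$

**The weights are regular.** By property 2, $\bar x_j^{q+1}$ is an average of stage $j$'s own observations plus a combination of received values. Received values, inputs and sent values all have total weight zero. Thus $x_{j,t}$ is given by historical weights with sum one.

It is a combination of a bounded number of averages over intervals containing order $t$ rounds, with bounds depending only on $k$. Its coefficients are bounded, because the factors $\kappa$ do not depend on $q$. This proves regularity.

**Concentration.** On any instance in $\mathcal P_d$, the error $b_{j,t}$ is centered Gaussian. Its covariance has trace at most $d\,v_j(t)$ and operator norm at most $9^kv_j(t)$. Apply (A.1) with $x=d/(8\cdot9^k)$ to obtain $\mathbb P(e_j(t)>2v_j(t))\le e^{-x}$. A union bound completes the proof. $\square$

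### A.4 Derivations for the examples

The power kernel satisfies $|\hat\phi_c(i\omega)|^2=c^2/((c-\frac12)^2+\omega^2)$. Formulas (3.9) and (3.10) follow from (A.3) and the integrals

$$\int\frac1{(a^2+\omega^2)(b^2+\omega^2)}=\frac1{2ab(a+b)},\qquad\int\frac1{(a^2+\omega^2)^i}=\binom{2i-2}{i-1}(2a)^{1-2i}.$$

In Example 1, the stated value of $c$ satisfies $Q=Sc(c-1)$. Thus (3.9) equals $Sc^2=\Phi(Q)$. The inefficiency is $c^2/(c^2-c+1)$, which is largest at $c=2$.

In Example 2, term $i$ is comparable to $c\,i^{-1/2}(1-\frac1{2c})^{-2i}$, uniformly in $c\ge1$. The sum is therefore at least a constant times $c\sqrt k\,e^{k/(2c)}\ge k^{3/2}/2$. At $c=k$, it is $O(k^{3/2})$.

### A.5 Proof of Proposition 3

*Proof.* With $U_j$ as in (A.3), put $M=\max_j\int U_j$ and $h_j=\int p\log U_j$. Since $\hat\phi_j(1/2)=1$, (A.2) gives

$$h_j\ge\int p\log(1+U_{j-1}).$$

Jensen's inequality gives $e^{h_j}\ge1+e^{h_{j-1}}$ for $j\ge2$, and hence $e^{h_j}\ge j$. It also gives $e^{h_j}\le\int U_j\le M$, because $\int p\log p=0$. In particular, $M\ge k$.

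For $j\ge2$, use $\log(1+1/u)\ge1/(1+u)$ and Cauchy–Schwarz:

$$h_j-h_{j-1}\ge\int\frac p{1+U_{j-1}}\ge\frac{\big(\int\sqrt p\,\mathbf 1_{|\omega|\le M}\big)^2}{\int(1+U_{j-1})\mathbf 1_{|\omega|\le M}}\ge\frac{\log^2M}{2\pi^2M}.$$

Summing over $j>\lceil k/2\rceil$ yields

$$\log\frac{2M}k\ge\frac{\lfloor k/2\rfloor\log^2k}{2\pi^2M}.$$

If $M>k\log^2k$, there is nothing to prove. Otherwise the left side is at most $(2+o(1))\log\log k$, and the claim follows from $8\pi^2<100$. $\square$

### A.6 Proof of Proposition 4

*Proof.* We adapt the PR linearization of [1, 2]. By induction on $j$, we prove (4.1) together with $\mathbb E\|b_{j,t}\|^2=O(t^{-\alpha})$. Both statements are trivial for $j=0$.

**Mean-square control.** Put $\Delta_t=\theta_{j,t}-\theta_j^*$. Replacing $\theta_{j-1}^*$ by $x_{j-1,t}$ introduces an adapted gradient error with second moment $O(t^{-\alpha})$. Let $\mu$ be the strong convexity constant. The usual one-step contraction and Young's inequality, as in [1, (A.3)], give

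$$\mathbb E\|\Delta_{t+1}\|^2\le(1-\mu\eta_t/2)\,\mathbb E\|\Delta_t\|^2+O(t^{-2\alpha})$$

for large $t$. Since $\alpha<1$, induction on $t$ yields $\mathbb E\|\Delta_t\|^2=O(t^{-\alpha})$.

Write $w_s=(W_j)_{t,s}$. Regularity implies $|w_s|=O(1/t)$. Minkowski's inequality then gives $\mathbb E\|b_{j,t}\|^2=O(t^{-\alpha})$.

**Linearization.** Taylor's formula and the update give

$$\Delta_s=J_jb_{j-1,s}-H_j^{-1}\xi_{j,s}+H_j^{-1}\frac{\Delta_s-\Delta_{s+1}}{\eta_s}+O_{L^1}(s^{-\alpha}).$$

Multiply by $w_s$ and sum over $s\le t$. The Taylor remainders contribute $O_{L^1}(t^{-\alpha})$. By summation by parts, the difference terms contribute an $L^2$ norm of order at most

$$\sum_{s\le t}|w_s-w_{s+1}|\,s^{\alpha/2}+\sum_{s\le t}|w_s|\,s^{\alpha/2-1}=O(t^{\alpha/2-1}).$$

Both contributions are $o(t^{-1/2})$, so

$$b_{j,t}=\sum_sw_s\big(J_jb_{j-1,s}-H_j^{-1}\xi_{j,s}\big)+o_{L^1}(t^{-1/2}).$$

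Substitute (4.1) for stage $j-1$. Since $|w_s|=O(1/t)$, its remainders $o_{L^1}(s^{-1/2})$ sum to $o_{L^1}(t^{-1/2})$. This proves (4.1) for stage $j$. $\square$
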